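# Sharp Last-Iterate Rates for CoCoA with Inexact Local Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

The CoCoA framework of Smith et al. (2018) lets each machine solve its local subproblem to an arbitrary relative accuracy $\Theta\in[0,1)$. Its guarantee for general convex objectives concerns an averaged iterate and requires bounded support. We determine the worst-case rate of the unmodified algorithm when either restriction is removed. Let $q=\sqrt{1-\Theta}$. After $T$ rounds, the duality gap of the last iterate is $O(T^{-(1+q)/2})$, which improves on the known $O(T^{-1/2})$ for every $\Theta$. Without any boundedness assumption, the suboptimality is $O(T^{-q})$. Matching lower bounds show that both exponents are exact, and both rates become $O(1/T)$ for unbiased local solvers. We also show that the published $O(1/T)$ bound for the averaged iterate can fail when the smooth term is not quadratic. Its true worst-case order is $T^{-1/2}$, so the last iterate has the better guarantee.

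## 1. Introduction

Distributed training methods save communication by letting each machine work on its own data between synchronizations. This local work is rarely carried to completion, so a useful theory must allow crude local solutions. CoCoA (Jaggi et al., 2014; Ma et al., 2015; Smith et al., 2018) asks only that each machine obtain, in expectation, a fraction $1-\Theta$ of the best possible decrease in its subproblem.

Under this assumption, Theorem 2 of Smith et al. (2018) states an $O(1/T)$ bound on the duality gap. The theorem has two limitations. First, it concerns an average of past iterates. For the current iterate, the best bound we know of is $O(T^{-1/2})$, obtained by converting suboptimality into a gap. Second, it requires the separable part of the objective to have bounded support. When this fails, one imposes an artificial box containing the initial level set. Such a box may be very large, or may not exist.

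For exact local solutions, classical results on the proximal gradient method remove both limitations. Those results use two facts: the steps shrink, and the distance to a solution does not increase. Both can fail for every $\Theta>0$. In this work we replace them with a single inequality that tolerates relative errors, and we show that the resulting exponents cannot be improved.

### 1.1 Contributions

Throughout, $q:=\sqrt{1-\Theta}$.

**Last-iterate certificates.** Under the hypotheses of Smith et al., the expected gap of the last iterate is $O(T^{-(1+q)/2})$ (Theorem 4). In the strongly convex case with condition number $\kappa$, the factor $\kappa/(1-\Theta)$ in their gap bound becomes $O(\kappa^{1-q})$ (Theorem 6).

**No bounded support.** If a minimizer exists, the expected suboptimality is $O(T^{-q})$. The constant involves only $\Theta$, the initial suboptimality and the initial distance to that minimizer (Theorem 5).

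**Exact exponents.** For every $\Theta\in(0,1)$ and every number of machines, both sublinear rates are attained up to factors depending only on $\Theta$ (Theorem 8). The loss relative to $1/T$ is caused by bias in the local solver, and disappears for unbiased solvers (Theorem 7).

**A correction concerning averaging.** The published proof applies Jensen's inequality to the duality gap, which need not be convex. We give a three-dimensional instance, with exact local solves, whose averaged iterate has gap $\Omega(T^{-1/2})$ (Theorem 9).

All of these results concern CoCoA itself. Methods that change the iteration can be faster, and we discuss them in Section 6.

## 2. Background and Setup

### 2.1 Definitions

Norms are Euclidean unless marked otherwise. A function is $(1/\tau)$-smooth if its gradient is $(1/\tau)$-Lipschitz. Every convex, $1$-smooth function $h$ satisfies (Nesterov, 2004, Theorem 2.1.5)

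$$h(y')\ge h(y)+\langle\nabla h(y),y'-y\rangle+\tfrac12\|\nabla h(y')-\nabla h(y)\|^2\qquad\text{for all }y,y'. \tag{1}$$

### 2.2 Primal-Dual Setting

Let $A\in\mathbb R^{m\times n}$ have columns $x_1,\dots,x_n$. We consider the pair of problems

$$\min_{\alpha\in\mathbb R^n}\ \mathcal O_A(\alpha):=f(A\alpha)+g(\alpha),\qquad \min_{w\in\mathbb R^m}\ \mathcal O_B(w):=f^*(w)+g^*(-A^\top w).$$

Here $f$ is convex and $(1/\tau)$-smooth, and $g(\alpha)=\sum_i g_i(\alpha_i)$ with each $g_i$ proper, closed and convex. With $w(\alpha):=\nabla f(A\alpha)$, the duality gap is

$$G(\alpha):=\mathcal O_A(\alpha)+\mathcal O_B(w(\alpha))=\sup_u\big[g(\alpha)-g(u)+w(\alpha)^\top A(\alpha-u)\big]. \tag{2}$$

We assume that $\mathcal O_A$ has a minimizer $\alpha^\star$, with value $\mathcal O_A^\star$. By weak duality, $G(\alpha)\ge\mathcal O_A(\alpha)-\mathcal O_A^\star$.

### 2.3 Data Partitioning and Problem Cases

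The columns of $A$ are divided among $K$ machines. We write $A_{[k]}$ and $\alpha_{[k]}$ for the columns and variables on machine $k$. Define the linear map

$$M\alpha:=\sqrt{K/\tau}\,\big(A_{[1]}\alpha_{[1]},\dots,A_{[K]}\alpha_{[K]}\big)\in\mathbb R^{mK}.$$

The *standard normalization* of Smith et al. has $n/K$ columns per machine, $\|x_i\|\le1$, and $g_i^*=\frac1n\ell_i$ for loss functions $\ell_i$. It implies $\|Mz\|^2\le\frac K\tau\sum_k\|z_{[k]}\|_1^2\le\frac n\tau\|z\|^2$. We distinguish three cases.

- **Bounded support.** For some $D>0$, we have $\|M(u-\alpha)\|\le D$ for all $u,\alpha\in\operatorname{dom}g$. Under the standard normalization with $L$-Lipschitz $\ell_i$, we have $\operatorname{dom}g_i\subseteq[-L/n,L/n]$ and may take $D^2=4L^2/\tau$.
- **General convex.** Nothing further is assumed.
- **Strongly convex.** The standard normalization holds and each $\ell_i$ is $(1/\mu)$-smooth, so that $g$ is $n\mu$-strongly convex. We put $\kappa:=1+1/(\mu\tau)$.

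## 3. The CoCoA Method

### 3.1 The Framework

We study Algorithm 1 of Smith et al. with the parameters used in their main theorems, $\gamma=1$ and $\sigma'=K$. At a point $\alpha$, machine $k$ has the subproblem

$$\mathcal G_k(\Delta;\alpha):=\tfrac1Kf(A\alpha)+w(\alpha)^\top A_{[k]}\Delta+\tfrac K{2\tau}\|A_{[k]}\Delta\|^2+\sum_{i\text{ on machine }k}g_i(\alpha_i+\Delta_i).$$

As in that work, we assume that it has a minimizer $\Delta_k^\star$. The method starts from $\alpha^{(0)}\in\operatorname{dom}g$. In round $t$, every machine computes an approximate minimizer $\Delta_k$ at $\alpha^{(t)}$ and adds it to its block of variables. The vectors $A_{[k]}\Delta_k$ are then summed to update $A\alpha$. We write $\mathbb E_t$ for expectation conditional on the history before round $t$.

**Assumption 1** ($\Theta$-approximate solution). There is $\Theta\in[0,1)$ such that, for all $k$ and $t$,

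$$\mathbb E_t\big[\mathcal G_k(\Delta_k;\alpha^{(t)})\big]-\mathcal G_k(\Delta_k^\star;\alpha^{(t)})\le\Theta\big(\mathcal G_k(0;\alpha^{(t)})-\mathcal G_k(\Delta_k^\star;\alpha^{(t)})\big).$$

This assumption is in force throughout.

### 3.2 Interpretation as an Inexact Proximal Step

Let $h(y_1,\dots,y_K):=f\big(\sqrt{\tau/K}\sum_ky_k\big)$. This function is convex and $1$-smooth, and $f(A\alpha)=h(M\alpha)$. The subproblem objectives, evaluated at the blocks of $\beta-\alpha$, sum to

$$\mathcal G(\beta;\alpha):=h(M\alpha)+\langle\nabla h(M\alpha),M(\beta-\alpha)\rangle+\tfrac12\|M(\beta-\alpha)\|^2+g(\beta).$$

Let $\hat\alpha$ minimize $\mathcal G(\cdot\,;\alpha)$. We use four quantities:

$$\begin{aligned}\Psi(\alpha)&:=\mathcal G(\hat\alpha;\alpha), & \delta(\alpha)&:=\mathcal O_A(\alpha)-\Psi(\alpha),\\ d(\alpha)&:=M(\alpha-\hat\alpha), & p(\alpha)&:=M\alpha-\nabla h(M\alpha).\end{aligned}$$

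Thus $\delta$ is the total decrease available in the subproblems, and $-d$ is the exact step in the coordinates $M\alpha$. The function $\Psi$ is the forward-backward envelope of Patrinos and Bemporad (2013). A subscript $t$ denotes evaluation at $\alpha^{(t)}$, and

$$\varepsilon_t:=\mathbb E[\mathcal O_A(\alpha^{(t)})]-\mathcal O_A^\star,\qquad R:=\|M(\alpha^{(0)}-\alpha^\star)\|.$$

## 4. Convergence Analysis

Upper bounds are proved in Appendix A and lower bounds in Appendix B.

### 4.1 Proof Strategy: Controlling the Available Decrease

The envelope $\Psi$ need not be convex in $\alpha$. Part (c) of the first lemma shows that it satisfies a subgradient inequality in the variable $p$.

**Lemma 1.** *For all $\alpha,\beta\in\operatorname{dom}g$:*

*(a) $\Psi(\alpha)\ge\mathcal O_A^\star$ and $\delta(\alpha)\ge\frac12\|d(\alpha)\|^2$.*

*(b) $\mathcal O_A(\beta)+\frac12\|p(\beta)-p(\alpha)\|^2\le\mathcal G(\beta;\alpha)\le\mathcal O_A(\beta)+\frac12\|M(\beta-\alpha)\|^2$.*

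*(c) $\Psi(\beta)\ge\Psi(\alpha)+\langle d(\alpha),p(\beta)-p(\alpha)\rangle$.*

Summing Assumption 1 over the machines and applying (b) gives

$$\mathbb E_t\big[\Psi_{t+1}+\delta_{t+1}+\tfrac12\|p_{t+1}-p_t\|^2\big]\le\Psi_t+\Theta\delta_t. \tag{3}$$

Dropping the squared distance yields the descent inequality of the earlier analysis,

$$\varepsilon_{t+1}\le\varepsilon_t-q^2\,\mathbb E\delta_t. \tag{4}$$

We keep the squared distance and bound it from below.

**Lemma 2.** *Fix $u\in\operatorname{dom}g$, and put $\psi:=\Psi-\Psi(u)$ and $W:=\frac12\|p-p(u)\|^2$. For all $\alpha,\beta\in\operatorname{dom}g$, $\zeta\ge0$ and $c\in[0,1)$,*

$$\frac{\zeta\psi(\alpha)-cW(\alpha)-\zeta^2\delta(\alpha)}{1-c}-\zeta\psi(\beta)+cW(\beta)\le\tfrac12\|p(\alpha)-p(\beta)\|^2.$$

This inequality is deterministic, so $u$ may depend on the future of the run. Taking $u$ to be the last iterate gives our main estimate, which needs neither bounded support nor strong convexity.

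**Lemma 3.** *For all $0\le t<T$,*

$$\mathbb E\delta_T\le\frac{4\,\varepsilon_t}{(T-t)^q}.$$

### 4.2 Rates for $g_i$ with Bounded Support

**Theorem 4.** *In the bounded support case, let $t_0:=\big\lceil q^{-2}\log\max\{1,2\varepsilon_0/D^2\}\big\rceil$. For every $T>t_0$,*

$$\mathbb E\big[G(\alpha^{(T)})\big]\le\frac{9D^2}{q\,(T-t_0)^{(1+q)/2}}.$$

*In particular, under the standard normalization with $L$-Lipschitz losses, the last iterate has expected gap at most $\epsilon_G$ whenever*

$$T\ge t_0+\left(\frac{36L^2}{\tau\epsilon_G\sqrt{1-\Theta}}\right)^{2/(1+\sqrt{1-\Theta})}.$$

### 4.3 Rates for General Convex $g_i$

Without bounded support the gap can be infinite, so we measure suboptimality.

**Theorem 5.** *In the general convex case, for every $T\ge0$,*

$$\varepsilon_T\le\frac{3\,(\varepsilon_0+q^2R^2/4)}{(1+q^2T/2)^{q}}.$$

### 4.4 Rates for Strongly Convex $g_i$

**Theorem 6.** *In the strongly convex case, for every $T\ge\kappa$,*

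$$\mathbb E\big[G(\alpha^{(T)})\big]\le30\,\kappa^{1-q}\,e^{-(1-\Theta)T/\kappa}\,\varepsilon_0.$$

Theorem 3 of Smith et al. corresponds to the same bound with $\kappa/(1-\Theta)$ in place of $30\kappa^{1-q}$.

### 4.5 Rates for Unbiased Local Solvers

We call the local solvers *unbiased* if there is $\rho\in(0,1]$ such that $\mathbb E_t[A_{[k]}\Delta_k]=\rho A_{[k]}\Delta_k^\star$ for all $k$ and $t$.

**Theorem 7.** *For unbiased solvers and $T\ge1$,*

$$\varepsilon_T\le\frac{R^2/2+5\varepsilon_0/q^2}{\rho T}.$$

*In the bounded support case we also have, for $T>t_0$,*

$$\mathbb E\big[G(\alpha^{(T)})\big]\le\frac{43D^2}{\rho q^4(T-t_0)}.$$

### 4.6 Lower Bounds

As usual for dimension-free bounds, the hard instance depends on the horizon.

**Theorem 8.** *Let $\Theta\in(0,1)$, $K\ge1$ and $T\ge1$. Each of the following holds for some instance with deterministic local solvers satisfying Assumption 1.*

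*(a) The standard normalization holds with $L$-Lipschitz losses, $t_0=0$, and*

$$G(\alpha^{(T)})\ge\frac{\sqrt q}{72}\cdot\frac{L^2}{\tau\,T^{(1+q)/2}}.$$

*(b) We have $g=0$, $R>0$, $\varepsilon_0\le R^2/2$ and $\varepsilon_T\ge c_\Theta R^2T^{-q}$, where $c_\Theta>0$ depends only on $\Theta$.*

We next consider the averaged iterate $\bar\alpha:=\frac1N\sum_{t=N}^{2N-1}\alpha^{(t)}$. This is the average analyzed by Smith et al. (Theorems 2 and 9) with $T_0=N$ and $T=2N$.

**Theorem 9.** *There is an absolute constant $c_0>0$ with the following property. For all $K\ge1$ and $N\ge2$, there is an instance in the standard normalization, with $m=3$, $L=3$, $\tau=1$ and $\varepsilon_0\le1$, on which exact local solvers give $G(\bar\alpha)\ge c_0/\sqrt N$.*

The order $N^{-1/2}$ is also an upper bound (Appendix A.3). Hence Theorem 2 of Smith et al. does not hold for every smooth $f$.

Their argument does establish the $O(1/T)$ rate for the *mean* of the gaps $G(\alpha^{(t)})$. The rate therefore remains valid for a uniformly random iterate, and for the pair obtained by averaging both $\alpha^{(t)}$ and $w(\alpha^{(t)})$. It also holds as stated when $f$ is quadratic, because $G$ is then convex.

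### 4.7 Convergence Cases

| Quantity | Setting | Earlier bound | This work |
|---|---|---|---|
| Gap, last iterate | Bounded support | $T^{-1/2}$ | $T^{-(1+q)/2}$, tight |
| Gap, last iterate | Bounded support, unbiased | $T^{-1/2}$ | $T^{-1}$ |
| Gap, averaged iterate | Bounded support, general $f$ | stated as $T^{-1}$ | $T^{-1/2}$, tight |
| Suboptimality | General convex | needs a level-set bound | $T^{-q}$, tight |
| Gap prefactor | Strongly convex | $\kappa/(1-\Theta)$ | $30\kappa^{1-q}$ |

*Table 1: Rates for CoCoA with fixed $\Theta\in(0,1)$.*

At $\Theta=0$, Theorems 4 and 5 recover the classical $O(1/T)$ behavior of the proximal gradient method.

## 5. Applications

**Support vector machines.** For the hinge loss with regularizer $\frac\lambda2\|w\|^2$, Theorem 4 applies with $L=1$ and $\tau=\lambda$. A local solver that obtains a quarter of the available decrease gives the current model a gap of $O(T^{-3/4})$. One that obtains $81\%$ gives $O(T^{-0.95})$.

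**Sparse logistic regression.** Here $f$ is not quadratic, so the Jensen step in the earlier proof is unavailable. After the bounded support modification of Smith et al., Theorem 4 certifies the last iterate. Theorem 5 applies without that modification and does not involve its box radius $f(0)/\lambda$.

**Unreliable machines.** Suppose each machine returns an exact solution with probability $1-\Theta$ and otherwise makes no update. This solver is unbiased with $\rho=1-\Theta$, so Theorem 7 applies.

**Gradient descent with relative errors.** Take $K=1$, $A=I$, $g=0$ and $\tau=1$. The method is then gradient descent with unit step, with gradient errors of mean square at most $\Theta\|\nabla f\|^2$. Lemma 3 gives $\mathbb E\|\nabla f(\alpha^{(T)})\|^2\le8\varepsilon_0T^{-q}$, and Theorem 5 gives $\varepsilon_T=O(R^2T^{-q})$. The sequences in Appendix B show that both exponents are exact.

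## 6. Related Work

**CoCoA and primal-dual rates.** The closest results are those of Ma et al. (2015) and Smith et al. (2018), which build on the analysis of Shalev-Shwartz and Zhang (2013). We reuse their relation between subproblem decrease and duality gap, and their $O(1/T)$ suboptimality bound. Conversions from suboptimality to gaps appear in Lacoste-Julien and Jaggi (2015) and Dünner et al. (2016).

**Relative inexactness.** Lee and Wright (2019) and Karimireddy et al. (2018) analyze composite methods under multiplicative accuracy conditions like Assumption 1. Their $O(1/T)$ rates use a level-set or diameter bound, and Theorem 8(b) shows that for CoCoA this cannot be replaced by the initial distance. Gradient descent with relative errors is studied by de Klerk et al. (2020) for strongly convex functions and by Vernimmen and Glineur (2025) for smooth convex functions. We are not aware of an earlier appearance of the exponent $\sqrt{1-\Theta}$ in this setting.

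**Last-iterate techniques.** Rates for the gradient norm or gradient mapping under exact steps are known (Nesterov, 2012; Kim and Fessler, 2018), and we borrow the device of splitting the run into two halves. Using iterates as comparison points goes back at least to Shamir and Zhang (2013). The variable $p$ is the natural one for backward-forward splitting (Attouch et al., 2018). The proof of Theorem 7 uses a Moreau envelope as a potential, following Davis and Drusvyatskiy (2019). Our lower bounds use Huber functions, as in Drori and Teboulle (2014), and one coordinate per step, as in Harvey et al. (2019).

**Accelerated methods.** Ma et al. (2017) obtain $O(1/T^2)$ suboptimality using momentum and additive local errors that decrease over time. Zheng et al. (2017) accelerate with an outer loop, and Burns and Liang (2026) obtain certificates through regularization and primal-dual averaging. These methods change the iteration, so our lower bounds do not apply to them.

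## 7. Discussion

The accuracy of the local solver enters earlier CoCoA bounds only through the factor $1/(1-\Theta)$. We have shown that for the last iterate, and for problems without bounded support, it determines the exponent of convergence, and we have found that exponent in both cases.

The solvers in Theorem 8 use their error allowance adversarially. Running several steps of local coordinate descent is in general not unbiased in the sense of Theorem 7. We leave open whether that particular solver attains an $O(1/T)$ last-iterate gap.

## Appendix A. Convergence Proofs

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $y=M\alpha$ and $y'=M\beta$.

(b) We have

$$\mathcal G(\beta;\alpha)-\mathcal O_A(\beta)=\tfrac12\|y'-y\|^2-\big[h(y')-h(y)-\langle\nabla h(y),y'-y\rangle\big].$$

The bracket is nonnegative, which gives the upper bound. Let $v=\nabla h(y')-\nabla h(y)$. By (1) with the two points exchanged, the bracket is at most $\langle v,y'-y\rangle-\frac12\|v\|^2$. The difference is therefore at least $\frac12\|y'-y-v\|^2=\frac12\|p(\beta)-p(\alpha)\|^2$.

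(a) Part (b) gives $\Psi(\alpha)\ge\mathcal O_A(\hat\alpha)\ge\mathcal O_A^\star$. Completing the square,

$$\mathcal G(\beta;\alpha)=h(y)-\tfrac12\|\nabla h(y)\|^2+g(\beta)+\tfrac12\|M\beta-p(\alpha)\|^2. \tag{5}$$

Put $s=p(\alpha)-M\hat\alpha$. Optimality of $\hat\alpha$ means that $g(z)\ge g(\hat\alpha)+\langle s,M(z-\hat\alpha)\rangle$ for all $z$. Equivalently,

$$\mathcal G(z;\alpha)\ge\Psi(\alpha)+\tfrac12\|M(z-\hat\alpha)\|^2. \tag{6}$$

Taking $z=\alpha$ gives $\delta(\alpha)\ge\frac12\|d(\alpha)\|^2$.

(c) Rearranging (1) gives

$$h(y')-\tfrac12\|\nabla h(y')\|^2\ge h(y)-\tfrac12\|\nabla h(y)\|^2+\langle\nabla h(y),p(\beta)-p(\alpha)\rangle.$$

For every $z$, we have $\frac12\|Mz-p(\beta)\|^2\ge\langle s,p(\beta)-Mz\rangle-\frac12\|s\|^2$. Together with the optimality of $\hat\alpha$, this yields

$$g(z)+\tfrac12\|Mz-p(\beta)\|^2\ge g(\hat\alpha)+\tfrac12\|s\|^2+\langle s,p(\beta)-p(\alpha)\rangle.$$

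Add the two displays and minimize over $z$. The claim follows from (5) and $\nabla h(y)+s=d(\alpha)$. ∎

**Proof of Lemma 2.** Let $X=p(\alpha)-p(u)$, $X'=p(\beta)-p(u)$ and $r=cX+(1-c)(X-X')$. Lemma 1(c) gives

$$\langle d(\alpha),X\rangle\ge\psi(\alpha),\qquad\langle d(\alpha),X-X'\rangle\ge\psi(\alpha)-\psi(\beta).$$

By Young's inequality and Lemma 1(a),

$$\zeta\psi(\alpha)-(1-c)\zeta\psi(\beta)\le\zeta\langle d(\alpha),r\rangle\le\zeta^2\delta(\alpha)+\tfrac12\|r\|^2.$$

Substitute the identity $\|r\|^2=c\|X\|^2+(1-c)\|X-X'\|^2-c(1-c)\|X'\|^2$ and divide by $1-c$. ∎

By (3) and Lemma 1(a), the variables $\Psi_t$, $\delta_t$ and $\|p_t\|^2$ are integrable for every $t$.

### A.2 Proof of Lemma 3

Define $\psi$ and $W$ with $u=\alpha^{(T)}$. Put

$$z_j:=\frac1q+T-j,\qquad V_j:=\mathbb E\left[\frac{(z_j-1)\psi_j-W_j}{z_j}+(1-q)\delta_j\right].$$

**The last round.** Since $\psi_T=0$, $W_{T-1}\ge0$ and $q\le1$, inequality (3) gives

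$$\mathbb E\delta_T\le\mathbb E\big[\psi_{T-1}-W_{T-1}+\Theta\delta_{T-1}\big]\le(1+q)V_{T-1}. \tag{7}$$

**Earlier rounds.** Let $j\le T-2$ and $z=z_{j+1}$. Apply Lemma 2 with $\alpha=\alpha^{(j+1)}$, $\beta=\alpha^{(j)}$ and

$$c=\frac{1+q}{z+1}\in(0,1),\qquad\zeta=cz-1=\frac{qz-1}{z+1}\ge0.$$

Taking expectations and combining with (3), we obtain

$$\mathbb E\left[\frac c{1-c}\big((z-1)\psi_{j+1}-W_{j+1}\big)+\Big(1-\frac{\zeta^2}{1-c}\Big)\delta_{j+1}\right]\le\mathbb E\big[c(z\psi_j-W_j)+\Theta\delta_j\big].$$

The right side equals $(1+q)V_j$. On the left, $c/(1-c)=(1+q)/(z-q)$. Since $0\le\zeta\le q$,

$$1-\frac{\zeta^2}{1-c}=1-\frac{\zeta(qz-1)}{z-q}\ge1-\frac{q(qz-1)}{z-q}=\frac{(1-q^2)z}{z-q}.$$

The left side is therefore at least $(1+q)\frac z{z-q}V_{j+1}$, and so

$$V_{j+1}\le(1-q/z_{j+1})\,V_j. \tag{8}$$

**Conclusion.** We have $1-q\le1-1/z_t$ and $\psi_t+\delta_t=\mathcal O_A(\alpha^{(t)})-\Psi_T\le\mathcal O_A(\alpha^{(t)})-\mathcal O_A^\star$. Hence $V_t\le\varepsilon_t$. With $s=T-t$, inequalities (7) and (8) give

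$$\mathbb E\delta_T\le(1+q)\exp\Big(-q\sum_{i=1}^{s-1}\frac1{1/q+i}\Big)\varepsilon_t\le(1+q)\Big(\frac{1/q+1}{1/q+s}\Big)^q\varepsilon_t.$$

By Bernoulli's inequality, $(1+1/q)^q\le2$. The bound $4s^{-q}\varepsilon_t$ follows. ∎

### A.3 Proof of the Main Convergence Result (Theorem 4)

The first two steps follow Smith et al. (Lemma 7 and Theorem 9).

**Gap and available decrease.** For $u\in\operatorname{dom}g$ and $\lambda\in[0,1]$, evaluate $\mathcal G(\cdot\,;\alpha)$ at $\alpha+\lambda(u-\alpha)$. Convexity of $g$ gives

$$\delta(\alpha)\ge\lambda\big[g(\alpha)-g(u)+w(\alpha)^\top A(\alpha-u)\big]-\tfrac{\lambda^2}2\|M(u-\alpha)\|^2. \tag{9}$$

By (2), $\delta\ge\lambda G-\lambda^2D^2/2$. Now let $\alpha$ be random with $\mathbb E\delta(\alpha)\le D^2$. Choosing $\lambda=\sqrt{\mathbb E\delta(\alpha)}/D$, or letting $\lambda\downarrow0$ if this is zero, gives

$$\mathbb EG(\alpha)\le\tfrac32D\sqrt{\mathbb E\delta(\alpha)}. \tag{10}$$

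**Suboptimality.** By (4) and $G\ge\mathcal O_A-\mathcal O_A^\star$,

$$\varepsilon_{t+1}\le(1-q^2\lambda)\varepsilon_t+q^2\lambda^2D^2/2.$$

Taking $\lambda=1$ gives $\varepsilon_t\le e^{-q^2t}\varepsilon_0+D^2/2$, which is at most $D^2$ for $t\ge t_0$. For such $t$, take $\lambda=\varepsilon_t/D^2$. Then $1/\varepsilon_{t+1}\ge1/\varepsilon_t+q^2/(2D^2)$ as long as $\varepsilon_{t+1}>0$. Therefore

$$\varepsilon_{t_0+j}\le\frac{2D^2}{2+q^2j}\qquad(j\ge0). \tag{11}$$

**The last iterate.** Let $N=T-t_0$ and $t=t_0+\lfloor N/2\rfloor$. Then $T-t\ge N/2$ and $\varepsilon_t\le4D^2/(q^2N)$. Lemma 3 gives

$$\mathbb E\delta_T\le\frac{32D^2}{q^2N^{1+q}}.$$

Since $\mathbb E\delta_T\le\varepsilon_T\le D^2$, we may apply (10). The theorem follows from $\frac32\sqrt{32}<9$. ∎

For the averaged iterate, convexity of $\mathcal O_A$ gives $\mathbb E\delta(\bar\alpha)\le\varepsilon_N$. Then (10) and (11) give the $O(N^{-1/2})$ bound quoted after Theorem 9.

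### A.4 Proof for General Convex $g_i$ (Theorem 5)

Define $\psi$ and $W$ with $u=\alpha^\star$. By Lemma 1(a), $\Psi(\alpha^\star)=\mathcal O_A^\star$, so $\mathbb E[\psi_t+\delta_t]=\varepsilon_t$. By Lemma 1(b), $W_0\le R^2/2$. Put

$$z_t:=\frac2{q^2}+t,\qquad\zeta_t:=q-\frac2{qz_t},\qquad c_t:=\frac{1-\zeta_t}{z_t},\qquad U_t:=\mathbb E\Big[z_t\psi_t+W_t+\frac{\delta_t}{c_t}\Big].$$

Then $0\le\zeta_t<q$ and $0<c_t\le1/z_t\le1/2$, so $U_t\ge z_t\varepsilon_t$. Since $\zeta_0=0$, we also have $U_0/z_0\le\varepsilon_0+q^2R^2/4$.

Apply Lemma 2 with $\alpha=\alpha^{(t)}$, $\beta=\alpha^{(t+1)}$, $\zeta=\zeta_{t+1}$ and $c=c_{t+1}$. Combine it with (3) and divide by $c$. Using $1-\zeta=cz_{t+1}$ and $1-\zeta-c=cz_t$, we get

$$U_{t+1}\le\frac1{1-c}\,\mathbb E\Big[z_t\psi_t+W_t+\frac{\Theta+\zeta^2}c\,\delta_t\Big].$$

The sequence $z_t^2c_t=(1-q)z_t+2/q$ is nondecreasing. Hence

$$\Theta+\zeta^2\le1-q(q-\zeta)=1-\frac2{z_{t+1}}\le\frac{z_t^2}{z_{t+1}^2}\le\frac{c_{t+1}}{c_t},$$

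and so $U_{t+1}\le U_t/(1-c)$. As $z_{t+1}(1-c)=z_t+\zeta$, this reads

$$\frac{U_{t+1}}{z_{t+1}}\le\Big(1+\frac{\zeta_{t+1}}{z_t}\Big)^{-1}\frac{U_t}{z_t}.$$

By Bernoulli's inequality and $\log(1+1/z_t)\le1/z_t$,

$$1+\frac{\zeta_{t+1}}{z_t}\ge\Big(\frac{z_{t+1}}{z_t}\Big)^{\zeta_{t+1}}\ge\Big(\frac{z_{t+1}}{z_t}\Big)^q\exp\Big(-\frac2{qz_tz_{t+1}}\Big).$$

Finally, $\sum_{t\ge0}2/(qz_tz_{t+1})=2/(qz_0)=q$. Multiplying over $t<T$ gives $\varepsilon_T\le e^q(z_0/z_T)^q\,U_0/z_0$, and $e^q<3$. ∎

### A.5 Proof for Strongly Convex $g_i$ (Theorem 6)

Strong convexity adds the term $\frac{n\mu}2\lambda(1-\lambda)\|u-\alpha\|^2$ to the right side of (9). For $\lambda=1/\kappa$, this term is at least $\frac{\lambda^2}2\|M(u-\alpha)\|^2$. Hence $\delta\ge G/\kappa$, and (4) gives $\varepsilon_t\le e^{-q^2t/\kappa}\varepsilon_0$.

Apply Lemma 3 with $T-t=\lceil\kappa\rceil\le2\kappa$. This yields

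$$\mathbb EG(\alpha^{(T)})\le\kappa\,\mathbb E\delta_T\le4e^2\kappa^{1-q}e^{-q^2T/\kappa}\varepsilon_0,$$

and $4e^2<30$. ∎

### A.6 Proof for Unbiased Solvers (Theorem 7)

**A one-step inequality.** Let $u\in\operatorname{dom}g$. Inequality (6) and the upper bound in Lemma 1(b) imply

$$\langle d_j,M(\alpha^{(j)}-u)\rangle\ge\mathcal O_A(\alpha^{(j)})-\mathcal O_A(u)-\delta_j.$$

By (6) and Assumption 1, $\frac12\mathbb E_j\|M(\alpha^{(j+1)}-\hat\alpha^{(j)})\|^2\le\Theta\delta_j$. With Lemma 1(a), this gives $\frac12\mathbb E_j\|M(\alpha^{(j+1)}-\alpha^{(j)})\|^2\le4\delta_j$. Unbiasedness says that $\mathbb E_jM(\alpha^{(j+1)}-\alpha^{(j)})=-\rho d_j$. Expanding the square therefore yields

$$\tfrac12\mathbb E_j\|M(\alpha^{(j+1)}-u)\|^2\le\tfrac12\|M(\alpha^{(j)}-u)\|^2-\rho\big(\mathcal O_A(\alpha^{(j)})-\mathcal O_A(u)\big)+5\delta_j. \tag{12}$$

Take $u=\alpha^\star$ and sum over $j<T$. By (4), $\sum_j\mathbb E\delta_j\le\varepsilon_0/q^2$ and $\varepsilon_j$ is nonincreasing. This proves the first claim.

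**Two bounds on one distance.** Fix $S=T+1$ and $1\le s\le S$, and let $t=S-s$. Define

$$\Delta_i:=\varepsilon_{S-i}-\varepsilon_S,\qquad J_s:=\sum_{i=1}^s\Delta_i,\qquad Z:=\tfrac12\mathbb E\|M(\alpha^{(S)}-\alpha^{(t)})\|^2.$$

Summing (12) over $t\le j<S$ with $u=\alpha^{(t)}$, and using (4), gives

$$Z\le\rho(s\Delta_s-J_s)+5\Delta_s/q^2. \tag{13}$$

We cannot take $u=\alpha^{(S)}$ in (12), because that point depends on later rounds. Instead define

$$\Gamma_j:=\inf_{u\in\operatorname{dom}g}\Big[\rho(S-j)\big(\mathcal O_A(u)-\mathcal O_A^\star\big)+\tfrac12\|M(\alpha^{(j)}-u)\|^2\Big].$$

Bound $\Gamma_{j+1}$ by its value at a fixed $u$, apply (12), and then take the infimum over $u$. This gives

$$\mathbb E\Gamma_{j+1}\le\mathbb E\Gamma_j-\rho\varepsilon_j+5\,\mathbb E\delta_j.$$

We have $\Gamma_S=0$. Evaluating the infimum at $\alpha^{(S)}$ on each sample path gives $\mathbb E\Gamma_t\le\rho s\varepsilon_S+Z$. Summing over $t\le j<S$, we obtain

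$$\rho J_s\le Z+5\Delta_s/q^2. \tag{14}$$

**Conclusion.** Let $b=10/(\rho q^2)$. Together, (13) and (14) give $2J_s\le(s+b)\Delta_s$. Since $\Delta_s=J_s-J_{s-1}$, the ratio $J_s/\big((s+b)(s+b-1)\big)$ is nondecreasing in $s$. Hence

$$q^2\,\mathbb E\delta_T\le\Delta_1\le\frac{b(b+1)J_s}{(s+b)(s+b-1)}\le\frac{b^2\Delta_s}s\le\frac{b^2\varepsilon_t}s.$$

With $N$ and $t$ chosen as in Appendix A.3, this gives $\mathbb E\delta_T\le8b^2D^2/(q^4N^2)$. The second claim follows from (10) and $15\sqrt8<43$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 From Sequences to Runs of CoCoA

Let $H$ be convex and $1$-smooth. Suppose that $y_0,\dots,y_T$ satisfy

$$\|y_{t+1}-y_t+\nabla H(y_t)\|^2\le\Theta\|\nabla H(y_t)\|^2. \tag{15}$$

Set $\tau=1$, $f(v)=H(y_0+v)$ and $\alpha^{(0)}=0$. Let $g$ be the indicator function of a box containing $0$, possibly all of $\mathbb R^n$. Suppose that in round $t$ every machine makes a feasible update with $A_{[k]}\Delta_k=(y_{t+1}-y_t)/K$.

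Then $w:=w(\alpha^{(t)})=\nabla H(y_t)$, and each subproblem objective decreases by

$$\frac{\|w\|^2-\|y_{t+1}-y_t+w\|^2}{2K}\ge(1-\Theta)\frac{\|w\|^2}{2K}.$$

No update can decrease it by more than $\|w\|^2/(2K)$. Hence Assumption 1 holds on every machine.

For Theorem 8 we use Huber functions on $\mathbb R^{T+1}$ with thresholds $\nu_j\ge0$:

$$H(y)=\sum_{j=0}^T\ \max_{|s|\le\nu_j}\big(s\langle\mathbf e_j,y\rangle-s^2/2\big).$$

Here $\mathbf e_0,\dots,\mathbf e_T$ is the standard basis. The gradient clips coordinate $j$ to $[-\nu_j,\nu_j]$, and $\min H=H(0)=0$. If $w=\sum_{j\in I}\nu_j\mathbf e_j$ and $v$ is a nonnegative vector supported on $I$, then

$$\nabla H(v+w)=w,\qquad H(v+w)=\langle w,v\rangle+\tfrac12\|w\|^2. \tag{16}$$

We write $\omega:=(1-q)/(1+q)$, so that $(1+q)^2\omega=(1-q)^2/\omega=\Theta$.

### B.2 Proof of Theorem 8(a)

In each round, the error moves one new coordinate away from zero, which enlarges the gradient.

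**The sequence.** Let $b=2/q$ and $z_t=T+1-t$. Define

$$a_0=1,\qquad a_{t+1}=a_t\Big(1+\frac{1-q}{z_t+b}\Big),\qquad\nu_0=1,\qquad\nu_{t+1}^2=a_{t+1}-a_t.$$

Let $w_t=\sum_{j\le t}\nu_j\mathbf e_j$, so that $\|w_t\|^2=a_t$. Define

$$v_0=z_0w_0,\qquad v_{t+1}=\Big(1-\frac{1+q}{z_t}\Big)v_t+qw_{t+1},\qquad y_t=v_t+w_t.$$

Since $z_t\ge2$ for $t<T$, each $v_t$ is nonnegative and supported on $\{0,\dots,t\}$. By (16), $\nabla H(y_t)=w_t$.

**The error condition.** For $t<T$, put $r_t=w_{t+1}-v_t/z_t$. Direct substitution gives

$$y_{t+1}-y_t+w_t=(1+q)r_t,\qquad r_0=\nu_1\mathbf e_1,\qquad r_t=\Big(1-\frac q{z_t}\Big)r_{t-1}+\nu_{t+1}\mathbf e_{t+1}.$$

The two terms in the last expression are orthogonal. To prove (15), we show by induction that $\|r_t\|^2\le\omega a_t$.

The base case holds because $z_0+b\ge1+q$. For the inductive step, write $z=z_t$. It suffices to show that

$$\Big(1-\frac qz\Big)^2\frac{a_{t-1}}{a_t}\le1-\frac{1+q}{z+b}. \tag{17}$$

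We have $a_{t-1}/a_t=1-\frac{1-q}{z+b+2-q}$. Using convexity of $x\mapsto1/x$ and the identity $\omega(b+2)=b-2$, the left side of (17) is at most

$$\exp\Big(-\frac{2q}z-\frac{1-q}{z+b+2}\Big)\le\exp\Big(-\frac{1+q}{z+b-2}\Big)\le1-\frac{1+q}{z+b-1+q}.$$

The last step uses $e^{-x}\le1/(1+x)$. As $q\le1$, this proves (17).

**Final gradient and path length.** By Bernoulli's inequality,

$$a_T\ge\prod_{z=2}^{T+1}\Big(1+\frac1{z+b}\Big)^{1-q}=\Big(\frac{T+2+b}{2+b}\Big)^{1-q}\ge\frac q4\,T^{1-q}.$$

Also $a_{t+1}/a_t\le z_t/z_{t+1}$, so $a_t\le(T+1)/z_t$. By (15), the length of the path is at most

$$2\sum_{t<T}\sqrt{a_t}\le2\sqrt{T+1}\sum_{z=2}^{T+1}z^{-1/2}\le4T.$$

**The instance.** Cut each step $y_{t+1}-y_t$ into $\lceil\|y_{t+1}-y_t\|\rceil$ equal pieces. This gives at most $5T$ vectors, each of norm at most one. Pad them with zero vectors to a total of $5T$, and append $T$ copies of $-w_T/\|w_T\|$. Give these $6T$ columns to every machine.

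Let each $g_i$ be the indicator of $[-1/K,1/K]$. Then $n=6TK$, and the standard normalization holds with $L=6T$. Since $\varepsilon_0\le H(y_0)\le T+2$ and $D^2=4L^2$, we have $t_0=0$.

In round $t$, every machine raises the variables attached to the pieces of step $t$ from $0$ to $1/K$. By Appendix B.1, this is a valid run. In (2), let $u$ agree with $\alpha^{(T)}$, except that the variables of the appended columns equal $1/K$. Then

$$G(\alpha^{(T)})\ge T\|w_T\|\ge\frac{\sqrt q}2\,T^{(3-q)/2}=\frac{\sqrt q}{72}\cdot\frac{L^2}{T^{(1+q)/2}}.\qquad∎$$

### B.3 Proof of Theorem 8(b)

Here the coordinates reach zero one at a time, while the errors push the remaining ones outward. All constants in this proof depend only on $\Theta$.

**Parameters.** Let $z_t=z_0+t$ and $\chi_t=z_t/(z_t+3/\Theta)$, with $z_0\ge1$ to be fixed. Define $\eta_t$ by

$$\chi_t=(1+q/z_t)^2\big[(1-\eta_t)\chi_{t+1}+\omega\eta_t\big]. \tag{18}$$

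Since $1-\omega=2q/(1+q)$, for large $z_t$ we have

$$\eta_t=\frac{\chi_{t+1}-\chi_t(1+q/z_t)^{-2}}{\chi_{t+1}-\omega}=\frac{2q/z_t+O(z_t^{-2})}{1-\omega+O(z_t^{-1})}=\frac{1+q}{z_t}+O(z_t^{-2}).$$

Also $\Theta(1-\chi_{t+1})=3/z_t+O(z_t^{-2})$. We can therefore fix $z_0$, depending only on $\Theta$, so that for all $t\ge0$,

$$\chi_t\ge\frac{1+\omega}2,\qquad0<\eta_t\le\min\big\{\tfrac12,\ \Theta(1-\chi_{t+1})\big\}.$$

Let $a_0=1$ and $a_{t+1}=(1-\eta_t)a_t$. Since $\sum_tz_t^{-2}<\infty$, taking logarithms gives $a_T\ge c_1z_T^{-(1+q)}$ for some $c_1>0$.

**The sequence.** Put $\nu_t^2=\eta_ta_t$ for $t<T$, and $\nu_T^2=a_T$. Let $w_t=\sum_{j\ge t}\nu_j\mathbf e_j$, so that $\|w_t\|^2=a_t$. Working backward from $T$, define

$$v_T=z_T\big(\sqrt{\chi_T/\omega}-1\big)w_T,\qquad v_t=\Big(1-\frac{1-q}{z_{t+1}}\Big)v_{t+1}+qw_t,\qquad y_t=v_t+w_t.$$

Each $v_t$ is nonnegative and supported on $\{t,\dots,T\}$, so $\nabla H(y_t)=w_t$.

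**The error condition.** Put $r_t=w_t+v_t/z_t$. Direct substitution gives

$$r_t=(1+q/z_t)(r_{t+1}+\nu_t\mathbf e_t),\qquad y_{t+1}-y_t+w_t=(1-q)r_{t+1}-q\nu_t\mathbf e_t.$$

Since $r_{t+1}\perp\mathbf e_t$, backward induction with (18) gives $\omega\|r_t\|^2=\chi_ta_t$. Hence

$$\|y_{t+1}-y_t+w_t\|^2=\Theta\chi_{t+1}a_{t+1}+q^2\eta_ta_t\le(\Theta\chi_{t+1}+\eta_t)a_t\le\Theta a_t,$$

which is (15).

**The instance.** Give every machine a copy of the identity matrix, let $g=0$, and run CoCoA as in Appendix B.1. The vector whose blocks all equal $-y_0/K$ is a minimizer. For it, $R=\|y_0\|$ and $\varepsilon_0=H(y_0)\le R^2/2$.

Coordinatewise, $0\le y_0\le z_0r_0$, so $R\le z_0/\sqrt\omega$. On the other hand, (16) gives

$$\varepsilon_T=H(y_T)\ge z_T\big(\sqrt{\chi_T/\omega}-1\big)a_T\ge c_2z_T^{-q}$$

for some $c_2>0$. Since $z_T\le(z_0+1)T$, the claim follows. ∎

### B.4 Proof of Theorem 9

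The iterates will follow a parabola. Their average lies off this curve, and we alter the gradient there without affecting the run.

**The curve.** Let $\lambda=2^{-1/N}$ and $u_t=(\lambda^t,\lambda^{2t})$. On $\mathbb R^2$ define

$$Q(u)=\tfrac12u^\top\operatorname{diag}(\lambda^{-1}-1,\ \lambda^{-2}-1)\,u.$$

Then $u_t=u_{t+1}+\nabla Q(u_{t+1})$, and $Q$ is $\frac{\log2}N$-strongly convex.

Let $\bar u=\frac1N\sum_{t=N}^{2N-1}u_{t+1}$. The function $(x,x')\mapsto x'-x^2$ vanishes at every $u_t$ and is $\sqrt5$-Lipschitz on $[0,1]^2$. Its value at $\bar u$ is the variance of the numbers $\lambda^{N+1},\dots,\lambda^{2N}$. This variance is positive for $N\ge2$. As $N\to\infty$ it tends to the variance of $2^{-U}$, with $U$ uniform on $[1,2]$. It is therefore at least an absolute constant $c_3>0$, and $\|u_t-\bar u\|\ge c_3/\sqrt5$ for all $t$.

Let $\ell$ be the affine function tangent to $Q$ at $\bar u$, and put $\xi:=c_3\sqrt{\log2/(10N)}$. By strong convexity,

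$$Q(u_t)-\ell(u_t)\ge\xi^2\qquad\text{for all }t. \tag{19}$$

**The function.** On $\mathbb R^2\times\mathbb R$, let

$$\varphi(u,s)=\max\{Q(u),\ \ell(u)+\xi(s+\xi)\},\qquad H(y)=\min_z\big[\varphi(z)+\tfrac12\|z-y\|^2\big].$$

The Moreau envelope $H$ is convex, nonnegative and $1$-smooth. It satisfies $\nabla H(z+w)=w$ whenever $w\in\partial\varphi(z)$.

By (19), the first term of $\varphi$ is active at $(u_{t+1},0)$. Hence the points $y_t=(u_t,0)$ satisfy $y_{t+1}=y_t-\nabla H(y_t)$.

The second term is active at $(\bar u,-\xi)$, so $(\nabla Q(\bar u),\xi)$ is a subgradient there. By linearity of $\nabla Q$, the sum of this point and this subgradient is $\bar y:=\frac1N\sum_{t=N}^{2N-1}y_t$. The third coordinate of $\nabla H(\bar y)$ therefore equals $\xi$.

**The instance.** Let $f(v)=H(y_0+v)$. Give every machine the $3\times3$ identity matrix, and let each $g_i$ be the indicator of $[-1/K,1/K]$. Then $L=3$, $\tau=1$ and $\varepsilon_0\le H(y_0)=\frac12(2-\lambda-\lambda^2)\le1$.

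The unconstrained minimizers of the subproblems are feasible in every round, because $y_t-y_0\in[-1,0]^3$. Exact local solvers thus produce $\alpha^{(t)}_{[k]}=(y_t-y_0)/K$, and $w(\bar\alpha)=\nabla H(\bar y)$. In (2), compare $\bar\alpha$ with the point obtained by lowering the third variable on every machine from $0$ to $-1/K$. This gives $G(\bar\alpha)\ge\xi$. ∎
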